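# Black-Box Learned Sort: a Tight Lower Bound on the Number of Inferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Sort orders an array by repeatedly distributing its keys into buckets with a trained monotone model. Sato and Matsui gave a Learned Sort with $O(n\log\log n)$ expected complexity, and a general lemma meant to extend this bound to other bucketing methods. We determine how far these results can be improved when the keys are i.i.d. with a density and the bucketing method is used as a black box. The decisive quantity is the method's *gain*, the average decrease of $\ln\ln(\text{bucket size})$ in one call. If the gain on all large arrays is at most $\lambda$, then every black-box algorithm with $n(\log n)^{o(1)}$ additional binary tests needs $(1-o(1))\,n\ln\ln n/\lambda$ inferences in expectation. If the gain on i.i.d. samples from every interval is at least $\lambda$, and the method takes linear expected time on them, then a new algorithm attains this number. The usual recursion need not do so. We give a counterexample to the general lemma, and show that for worst-case linear-time methods its failure bound $O(1/\log n)$ can be repaired to $O(1/(n\log n)^2)$, where neither exponent can be lowered. PCF Learned Sort itself keeps its guarantee for densities bounded above and below, and it uses its model optimally, including the leading constant.

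## 1 Introduction

A Learned Sort trains a model of the cumulative distribution function (CDF) of its input and uses the predictions to distribute the keys into ordered buckets (Kraska et al., 2019; Kristo et al., 2020). Sato and Matsui (2025) analyzed a recursive version with a piecewise constant function (PCF) as the model. They obtained $O(n\log\log n)$ expected time for densities bounded above and below. Zeighami and Shahabi (2024) reached the same bound independently.

The analysis of Sato and Matsui is modular. Their Lemma 3.3 considers any bucketing method that, on $m$ i.i.d. keys, takes linear expected time and produces a bucket of size at least $\lfloor m^d\rfloor$ with probability $O(1/\log m)$, where $0<d<1$. It states that recursion on the buckets then sorts in $O(n\log\log n)$ expected time. They propose this lemma as the route to better models and wider classes of distributions. This leaves two questions. Could a cleverer algorithm get more out of the same method, for example by mixing keys from different buckets? And how reliable must the method be?

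We answer both questions for i.i.d. keys and *black-box* algorithms, which learn about the keys only through monotone models and yes/no tests.

First, we prove a lower bound. If a method has asymptotic gain at most $\lambda$ on every array, then sorting with it and $n(\log n)^{o(1)}$ tests takes $(1-o(1))\,n\ln\ln n/\lambda$ expected inferences (Theorem 3.2). A second version allows models to be stored and reused (Theorem 3.3). Suppose that a model whose training and use cost $P$ has $O(P^c)$ buckets, with $0<c<1$. Then sorting costs $\Omega(n\log\log n)$, however accurate the models are.

Second, we show that Lemma 3.3 of Sato and Matsui is false as stated. We construct a worst-case linear-time method that fails with probability $O(1/(m^2\log m))$ on uniform keys, yet makes their recursion take $\Omega(n\log n)$ expected time. For worst-case linear-time methods, failure probability $O(1/(m^2\log^2 m))$ restores the conclusion, and no smaller power of the logarithm does (Theorem 3.4).

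Third, we give an algorithm that needs far less reliability. It sorts in $O(n\log\log n)$ expected time with any method that has linear expected time and positive gain on i.i.d. samples from every interval (Theorem 3.6). A success probability of 1% is enough. Its number of inferences matches the lower bound whenever the method's gain on i.i.d. samples equals its largest gain.

For PCF bucketing with the parameters and density assumption of Sato and Matsui, the black-box optimum is $(\tfrac12+o(1))\,n\log_2\log_2 n$ inferences, and their algorithm attains it (Theorem 4.2).

Section 2 covers earlier work. Section 3 states the general results and explains their proofs, and Section 4 applies them to PCF Learned Sort. Section 5 discusses their scope, and Section 6 concludes. Longer proofs are in Appendix A.

## 2 Related Work

### 2.1 Learned Sorts and Learned Indexes

The sorting results of Sato and Matsui (2025) and Zeighami and Shahabi (2024) are upper bounds. Carvalho and Lawrence (2023) interpret Learned Sort as a sample sort.

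The closest lower bound for learned structures that we know is due to Croquevielle et al. (2026). They show that a broad class of learned indexes with $K$ pieces has worst-case query time $\Omega(\log(n/K))$. Their argument bounds the local search that follows one prediction. A sorting algorithm can instead train further models on adaptively chosen, overlapping sets of keys, and our bound has to account for all of them.

### 2.2 Sorting by Splitting

Distributive partitioning (Dobosiewicz, 1978) predates Learned Sort. Bucket sort takes linear expected time for every bounded density with compact support (Devroye and Klincsek, 1981). Hence no superlinear lower bound holds for unrestricted algorithms under the density assumption of Sato and Matsui. Our lower bounds concern the reduction from sorting to a given bucketing method.

Similar reductions occur in integer sorting. Exponential search trees (Andersson, 1996) turn a static search structure with polynomial construction time into a sorting algorithm with $O(\log\log n)$ levels. Han and Thorup (2002) split integers into groups of square-root size in linear time. They then beat $n\log\log n$ by also using word operations, which lie outside our model.

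### 2.3 Techniques

For a device that sorts $k$ keys at a time, counting its possible answers gives the correct order of complexity (Beigel and Gill, 1990). In our setting, one inference can reveal $\Theta(\log n)$ bits, so direct counting gives only $\Omega(n)$. We therefore count at every block size and combine the inequalities. Playing several block sizes against one algorithm is an idea from cache-oblivious lower bounds (Brodal and Fagerberg, 2003; Bender et al., 2003).

Our algorithm takes its pivots from sample sort (Frazer and McKellar, 1970). The need to keep subproblems random is familiar from the analysis of Quicksort (Sedgewick, 1977).

## 3 Methods

Section 3.1 defines the model and the gain. Section 3.2 gives the lower bounds, Section 3.3 the counterexample, and Section 3.4 the matching algorithm.

### 3.1 Notation and Setup

The input $\boldsymbol x$ consists of $n$ independent samples from a density $f$, so its keys are distinct almost surely. For an interval $\mathcal I$ of positive probability, $f_{\mathcal I}$ is the conditional density. A *run* of an array is a set of keys with consecutive ranks, listed in input order. Running times refer to a unit-cost real RAM with floors and powers, as in Sato and Matsui.

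A *model* is a non-decreasing map $F:\mathbb R\to\{1,\dots,k\}$. Its values are *labels*, and one evaluation is an *inference*. A *bucketing method* $\mathcal M$ receives $m$ keys, builds a model with $k\le Am$ for a constant $A$, and returns the buckets of equally labeled keys, each in input order. Such a call counts as $m$ inferences. Different calls use independent random bits. We call $\mathcal M$ *linear on average* if, for every $\mathcal I$, its expected time on $m$ samples from $f_{\mathcal I}$ is at most $Am$.

**Gain.** Let $\varphi(m)=\ln(1+\ln m)$. If $\mathcal M$ splits an array $\boldsymbol y$ of length $m$ into nonempty buckets of sizes $b_j$, define

$$g(\boldsymbol y)=\mathbb E\Big[\frac1m\sum_j b_j\big(\varphi(m)-\varphi(b_j)\big)\Big],$$

where the expectation is over the random bits of $\mathcal M$. The *lower* and *upper gains* are

$$\lambda^-=\liminf_{m\to\infty}\ \inf_{\mathcal I}\ \mathbb E_{\boldsymbol y\sim f_{\mathcal I}^m}\,g(\boldsymbol y),\qquad \lambda^+=\limsup_{m\to\infty}\ \sup_{|\boldsymbol y|=m} g(\boldsymbol y).$$

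For example, a method whose buckets always have size about $m^d$ has $\lambda^-=\lambda^+=\ln(1/d)$.

**Black-box algorithms.** A black-box algorithm may be randomized and must output the sorting permutation with probability one. It learns about $\boldsymbol x$ only through three operations, which it may interleave adaptively.

- *Test:* ask any yes/no question about the input and the computation so far.
- *Train:* obtain a new model and learn its $k$. The model may come from any process, even one that knows the entire input.
- *Infer:* learn $F(x_i)$ for an index $i$ and a model $F$ obtained earlier.

Tests include comparisons and the signs of arbitrary expressions in all the keys. For each model, let $m$ be the number of distinct keys on which it is ever evaluated, and let $b_j$ be the number of these with label $j$. Put

$$W=\#\text{tests}+\sum_{\text{models}}(k+m).$$

### 3.2 Lower Bounds

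Both lower bounds follow from one inequality. Sums over $j$ omit empty buckets.

**Lemma 3.1.** *There is an absolute constant $C$ with the following property. Let $\psi:[0,\infty)\to\mathbb R$ be concave, non-decreasing and $\theta$-Lipschitz, with $\psi(0)=0$. For every density $f$, every black-box algorithm satisfies*

$$\mathbb E\sum_{\text{models}}\sum_j b_j\big(\psi(\ln m)-\psi(\ln b_j)\big)\ \ge\ n\,\psi(\ln n)-C\theta\,(n+\mathbb EW).\tag{1}$$

The idea is to cut the sorted order into blocks of size about $e^s$ and reveal the block of every key. About $ns$ nats of uncertainty remain. A bucket larger than a block removes little of this uncertainty, because only its two ends can cut a block. This gives (1) for $\psi(u)=\min(u,s)$, and every admissible $\psi$ is a mixture of these functions. The full proof is in Appendix A.1.

**Theorem 3.2.** *Let $\mathcal M$ satisfy $\lambda^+\le\lambda$, where $0<\lambda<\infty$, and let $0\le\mu<1$. Consider a black-box algorithm that trains and evaluates models only by calling $\mathcal M$ on subsets of the input. If it makes at most $n(\ln n)^{\mu+o(1)}$ tests in expectation, then its number $T$ of inferences satisfies*

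$$\mathbb ET\ge(1-\mu-o(1))\,\frac{n\ln\ln n}{\lambda}.$$

*Proof.* Fix $\varepsilon>0$. Put $a=(\ln n)^{\mu+\varepsilon}$ and $\psi(u)=\ln(1+u/a)$, so that $\theta=1/a$. We may assume $\mathbb ET\le na$, and then $\mathbb EW=O(na)$. The right side of (1) is therefore at least $(1-\mu-\varepsilon)\,n\ln\ln n-O(n)$.

For $a\ge1$ and $1\le b\le m$,

$$\psi(\ln m)-\psi(\ln b)\le\min\{\varphi(m)-\varphi(b),\ (\ln m)/a\}.$$

Choose $m_0$ such that $g\le\lambda+\varepsilon$ on all arrays of length at least $m_0$. Use the first bound for calls with $m\ge m_0$ and the second for smaller calls. For large $n$, each call contributes at most $(\lambda+\varepsilon)m$ in expectation, conditioned on the input and the past. So the left side of (1) is at most $(\lambda+\varepsilon)\,\mathbb ET$. Finally let $\varepsilon\to0$. ∎

**Reusable models.** The next theorem restricts only the number of buckets. Let $h:[0,\infty)\to[0,\infty)$ be concave, non-decreasing, unbounded and $d$-Lipschitz for some $d<1$, with $h(0)=0$. Let $h^*(s)$ be the number of applications of $h$ needed to bring $s$ to at most $1$.

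**Theorem 3.3.** *Suppose that each test costs $1$, and that each model is charged a price $P\ge\max(m,1)$ satisfying $k\le AP\,e^{-h(\ln P)}$, where $A$ is a constant. Then every black-box algorithm has expected cost at least $(1-o(1))\,n\,h^*(\ln n)$.*

The proof, in Appendix A.2, chooses $\psi$ so that one application of $h$ lowers it by at most one. Two cases are worth recording.

| Number of buckets | $h(s)$ | Lower bound on cost |
|---|---|---|
| $O(P^c)$, $0<c<1$ | $(1-c)s$ | $(1-o(1))\,n\ln\ln n/\ln\frac1{1-c}$ |
| $O(P/(1+\ln P)^\kappa)$, $\kappa>0$ | $\kappa\ln(1+\frac{s}{2\kappa})$ | $(1-o(1))\,n\log^*n$ |

The first row includes models that cost $k^{1/c}$ to build and $1$ per inference, which is the setting of exponential search trees. For $A\ge4$, the theorem is tight in this cost model. Recursively cutting $m$ keys into buckets of $\lfloor e^{h(\ln m)}\rfloor$ keys, at price $m$, leaves buckets of size at most two after $h^*(\ln n)$ rounds.

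### 3.3 The Failure Probability That Recursion Tolerates

We call Algorithm 1 of Sato and Matsui the *plain recursion*. It has constants $\tau\ge2$ and $d\in(0,1)$, and we take merge sort as its standard sort. An array of length $m<\tau$ is merge sorted. A longer array is passed to $\mathcal M$. Buckets of size at least $\lfloor m^d\rfloor$ are merge sorted, and the others are handled recursively. A call *fails* if it produces a bucket of the first kind.

**Theorem 3.4.** *Fix $d\in(0,1)$ and $\kappa\in[1,2]$. Consider methods that take $O(m)$ worst-case time and fail on $m$ samples from $f_{\mathcal I}$ with probability $O(m^{-2}\log^{-\kappa}m)$, uniformly in $\mathcal I$.*

*(a) With any such method, the plain recursion takes $O(n\log\log n)$ expected time if $\kappa=2$, and $O(n\log^{2-\kappa}n)$ expected time if $\kappa<2$.*

*(b) If $\kappa<2$ and $f$ is uniform on $[0,1]$, there is a deterministic such method with which the plain recursion takes $\Omega(n\log^{2-\kappa}n)$ expected time.*

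The method in (b) meets all three hypotheses of Lemma 3.3 of Sato and Matsui. For $\kappa=1$ it forces $\Omega(n\log n)$ time. Their induction applies the bound for i.i.d. inputs to each bucket, but a bucket whose endpoints depend on its contents need not be an i.i.d. sample.

The exponent two comes from the two endpoints. Around a given key there are about $b^2$ runs of length $\Theta(b)$. A method can therefore select a run with a property of probability about $b^{-2}$, and fail when it next receives that run. Conversely, a union bound over all runs shows that it can do no worse. The full proof is in Appendix A.3.

### 3.4 A Matching Algorithm

**Algorithm description.** Our algorithm deals with this selection effect in two ways. First, it splits every bucket by input position into about $\ln^2n$ parts, and calls $\mathcal M$ on each part separately. The average gain over the parts is so concentrated that, with high probability, there is no bad run for $\mathcal M$ to select. Second, it uses the resulting buckets only to locate the keys among independent pivots. The subproblems defined by these pivots are exactly i.i.d.

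For an array of length $n$, put

$$\ell=\lceil\varphi(n)\rceil,\quad q=\lceil\ln^2n\rceil,\quad t=q^3,\quad L=\ell^3,\quad w=2^{\ell^5},\quad z=\lfloor n/w\rfloor.$$

Let $n_0$ be a constant such that $1\le z\le n/2$ and $32\,tq^L\le n$ for all $n\ge n_0$.

**Algorithm 1.**

1. If $n<n_0$, merge sort the array and return.
2. Set aside the last $z$ entries as *pivots*, and merge sort them. The other keys form one *active group*.
3. For rounds $j=0,\dots,L-1$, process each active group as follows.
   - Split it into parts according to input position modulo $q^{j+1}$.
   - Call $\mathcal M$ on each nonempty part, in input order. Abort a call on $m$ keys after $\ell^2m$ steps, and in that case treat the part as one bucket.
   - Buckets with more than $t$ keys become the active groups of the next round.
   - Within each call, pack every maximal stretch of consecutive smaller buckets greedily into *finished groups*. Each has at most $2t$ keys, and all but the last of a stretch have more than $t$.
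4. Locate the keys among the pivots. Use binary search for each key that is still active. In a finished group, find the minimum, locate it by binary search, and locate the other keys by doubling search from there.
5. Form the $z+1$ *pieces* determined by the pivots, each in input order. Sort a piece recursively if it has at most $\sqrt n$ keys, and by merge sort otherwise. Concatenate the pieces and pivots.

This is a black-box algorithm of the kind covered by Theorem 3.2. An aborted call counts as a full call, and checking its time limit is one test.

**Expected complexity.** The main step is to bound the work outside the recursive calls.

**Lemma 3.5.** *Let $\mathcal M$ be linear on average, and let $0<\lambda<\lambda^-$. On $n$ samples from $f_{\mathcal I}$, Algorithm 1 without its recursive calls uses, in expectation, at most $n\varphi(n)/\lambda+o(n)$ inferences, $O(n)$ comparisons outside $\mathcal M$, and $O(n\varphi(n))$ time. The bounds are uniform in $\mathcal I$.*

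The proof uses the potential $\sum b\,\varphi(b)$, summed over the sizes $b$ of the active groups. It starts below $n\varphi(n)$, and each inference lowers it by at least $\lambda$ on average. Details are in Appendix A.4.

**Theorem 3.6.** *If $\mathcal M$ is linear on average and $0<\lambda^-<\infty$, then Algorithm 1 sorts with at most $(1+o(1))\,n\ln\ln n/\lambda^-$ inferences and $O(n\log\log\log n)$ comparisons outside $\mathcal M$, in expectation. Its expected time is $O(n\log\log n)$, and its worst-case time is $O(n\log n)$. If $\lambda^-=\infty$, the same holds with $o(n\log\log n)$ inferences.*

*Proof.* Given the pivots and the piece of every key, each piece is an i.i.d. sample from a conditional density. Let $Z$ be the size of the piece containing a fixed non-pivot key. Two non-pivot keys share a piece exactly when they are adjacent in the order formed by them and the $z$ pivots. Hence

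$$\mathbb EZ\le1+\frac{2n}{z+2}\le3w.\tag{2}$$

Let $V(n)$ be the supremum over $\mathcal I$ of the expected time per key. We show by induction that $V(n)\le C_2(1+\varphi(n))$ for a constant $C_2$. For large $n$, Lemma 3.5, the concavity of $\varphi$, and (2) give

$$V(n)\le C_1\varphi(n)+C_2\big(1+\varphi(3w)\big).$$

Since $\varphi(3w)=O(\log\log\log n)$, we have $\varphi(3w)\le\varphi(n)/2$ for large $n$. The induction therefore closes if $C_2\ge2C_1$ and $C_2$ covers the remaining small $n$.

It follows that all recursive calls together take $O(n\log\log\log n)$ expected time. This also bounds their inferences and comparisons. Adding Lemma 3.5 and letting $\lambda\to\lambda^-$ gives the expected bounds.

In the worst case, the work outside the recursive calls is $O(L\ell^2n+n\log n)=O(n\log n)$. Recursive calls have size at most $\sqrt n$, so the bounds for successive levels decrease geometrically. ∎

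**Corollary 3.7.** *Fix $d\in(0,1)$ and $p\in(0,1]$. Let $\mathcal M$ be linear on average. Suppose that, for all large $m$ and every $\mathcal I$, with probability at least $p$ it does not fail on $m$ samples from $f_{\mathcal I}$. Then Algorithm 1 takes $O(n\log\log n)$ expected time, and its expected number of inferences is at most*

$$(1+o(1))\,\frac{n\ln\ln n}{p\ln(1/d)}.$$

*For uniform $f$ and some such $\mathcal M$, no algorithm covered by Theorem 3.2 with $\mu=0$ has a smaller leading constant.*

*Proof.* The gain is never negative, and a successful call gains at least $\ln(1/d)-o(1)$. Thus $\lambda^-\ge p\ln(1/d)$, and Theorem 3.6 applies.

For tightness, define $\mathcal M$ on large arrays as follows. With probability $p$, it bucket sorts its input and cuts it into buckets of $\lfloor m^d\rfloor-1$ keys, the last possibly smaller. Otherwise, and on small arrays, it returns one bucket. This method is linear on average for uniform $f$, and $\lambda^+=p\ln(1/d)$. ∎

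## 4 Application to PCF Learned Sort

We use the parameters of Sato and Matsui: $\alpha=\beta=\gamma=\lfloor m^{3/4}\rfloor$ and $d=3/4$. The method $\mathcal M_{\rm PCF}$ divides the range of its $m$ keys into $\beta$ bins of equal width, with one extra bin for the maximum. It samples $\alpha$ keys uniformly, with or without replacement. Since $\alpha=\gamma$, the label of a key is one plus the number of samples in its own bin and all earlier bins. The method takes $O(m)$ worst-case time. PCF Learned Sort is the plain recursion with this method.

Throughout this section, $f$ is supported on an interval on which $0<\sigma_1\le f\le\sigma_2<\infty$. The following estimate is close to Lemma 3.4 of Sato and Matsui. We give a direct proof for these parameters in Appendix A.5.

**Lemma 4.1.** *On $m$ samples from $f_{\mathcal I}$, all buckets of $\mathcal M_{\rm PCF}$ have at most $5m^{1/4}\ln m$ keys with probability $1-O(m^{-3})$, uniformly in $\mathcal I$.*

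**Theorem 4.2.** *Under this density assumption, PCF Learned Sort takes $O(n\log\log n)$ expected time and makes $(\frac12+o(1))\,n\log_2\log_2n$ expected inferences. Every black-box algorithm that uses models only through calls to $\mathcal M_{\rm PCF}$ on subsets of the input, and makes $n(\log n)^{o(1)}$ expected tests, needs $(\frac12-o(1))\,n\log_2\log_2n$ expected inferences. The lower bound also holds for any other method with at most $m^{3/4}+1$ buckets.*

*Proof.* With at most $m^{3/4}+1$ buckets, at most a fraction $2/\ln m$ of the keys lie in buckets smaller than $m^{1/4}/\ln m$. Hence, on every array,

$$g\le\varphi(m)-\varphi(m^{1/4}/\ln m)+2\varphi(m)/\ln m=\ln4+o(1).$$

Theorem 3.2 now gives the lower bounds. The time bound follows from Lemma 4.1 and Theorem 3.4(a).

It remains to count the inferences from above. Call a call *atypical* if it violates the size bound of Lemma 4.1. The union bound over runs in Appendix A.3 shows that atypical calls make $\sum_b n\cdot O(b^{-3})\cdot b=O(n)$ expected inferences. Fix a small $\varepsilon>0$. Above a constant size, every typical call multiplies the logarithm of a key's bucket size by at most $1/4+\varepsilon$. Sizes strictly decrease along the recursion. So each key takes part in at most $\ln\ln n/\ln\frac{1}{1/4+\varepsilon}+O_\varepsilon(1)$ typical calls. Let $\varepsilon\to0$. ∎

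## 5 Discussion

**Comparison with Sato and Matsui (2025).** The counterexample refutes their general expected-time lemma, but their theorem on PCF Learned Sort remains true. Theorem 4.2 proves it without that lemma. It also replaces the depth bound $\log_{4/3}\log n\approx2.41\log_2\log_2n$ implicit in their analysis by the exact average $(\frac12+o(1))\log_2\log_2n$. With the same number of buckets, a spline or a monotone neural model cannot lower this constant.

**What a model should optimize.** When $\lambda^-=\lambda^+$ is positive and finite and the method is linear on average, the gain alone determines the leading term of the optimal number of inferences. This suggests comparing models by the average of $\ln\ln(\text{bucket size})$ over the keys. The largest bucket and the failure probability matter only through that average.

**Limitations.** The lower bounds do not cover non-monotone models, models evaluated on combinations of keys, or other multiway operations such as hashing. When $\lambda^-<\lambda^+$, our two leading constants differ. The threshold $n_0$ in Algorithm 1 is far beyond practical sizes, and we report no experiments. The counterexample is deliberately adversarial, and we do not claim that commonly used models behave like it.

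## 6 Conclusion

For i.i.d. keys, a black-box sort built on a bucketing method of bounded gain needs $\Omega(n\log\log n)$ operations. Any method that is linear on average and has positive lower gain suffices to reach this order. The plain recursion requires much more reliability than was previously stated. PCF bucketing has that reliability under the original density assumption, and PCF Learned Sort makes asymptotically optimal black-box use of it.

## A Proofs

We use three standard facts.

**Fixed runs.** In an i.i.d. array, fix a range of $b$ consecutive ranks, and let $S$ be the set of positions holding them. Then $S$ is a uniformly random $b$-subset. Given $S$ and all other keys, the keys in $S$ are i.i.d. from the density conditioned on the gap between the run's neighbors. This holds because the conditioning imposes only that each of these keys lies in that gap.

**Hoeffding's inequality** (Hoeffding, 1963). A sum of independent variables with ranges of lengths $c_i$ deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-2u^2/\sum c_i^2)$. The same bound holds for sampling without replacement.

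**Chernoff bounds.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For $\mu'\ge\mu$, it is at least $2\mu'$ with probability at most $e^{-\mu'/3}$.

### A.1 Proof of Lemma 3.1

Assume that $\mathbb EW<\infty$ and that no inference is repeated. For $0\le s\le\ln n$, define

$$G_s=\sum_{\text{models}}\sum_j b_j\big(\min(\ln m,s)-\min(\ln b_j,s)\big).$$

It suffices to prove

$$\mathbb EG_s\ge ns-C(n+\mathbb EW).\tag{3}$$

Indeed, on $[0,\ln n]$ we have $\psi(u)=\int\min(u,s)\,d\nu(s)$, where $\nu$ is the measure on $(0,\ln n]$ whose mass above $u<\ln n$ is the right derivative of $\psi$ at $u$. Its total mass is at most $\theta$, so integrating (3) gives (1).

**Remaining uncertainty.** Fix the sorted key values and all random bits. The execution is now a function of the rank permutation $\pi$, which is uniform. Cut the ranks into $R=\lceil n/\lfloor e^s\rfloor\rceil$ consecutive blocks of sizes $n_1,\dots,n_R\le e^s$. Then $n/R\ge e^s/4$. Given the block of every key, the entropy of $\pi$ in nats is

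$$\sum_i\ln(n_i!)\ \ge\ \sum_i n_i(\ln n_i-1)\ \ge\ n\big(\ln(n/R)-1\big)\ \ge\ n(s-3).\tag{4}$$

We describe a message from which a decoder, knowing the blocks and the algorithm's random bits, can reproduce all answers and hence $\pi$. The encoder knows the whole execution in advance.

**The message.** For a test, write its answer. For a new model, write $k$ in unary.

Now fix a model and a block $B$. Let $m_B$ count the keys of $B$ on which the model is ever evaluated, and let $m_{Bj}$ count those with label $j$. If $m_B>0$, let $l_B$ and $r_B$ be the least and greatest of these labels. The first time the model is evaluated in $B$, write a header with two items.

1. Write $r_B-l_B$ and the counts $m_{Bj}$ for $l_B\le j\le r_B$, all in unary.
2. Among the blocks that already have a header for this model, let $u$ be the greatest label in a block left of $B$, and let $v$ be the least label in a block right of $B$. The default values are $u=1$ and $v=k$. Monotonicity gives $u\le l_B\le r_B\le v$. Put $\Delta_B=\min(l_B-u,\ v-r_B)$. Write which side attains the minimum, and write $\Delta_B$ in a prefix code. This takes $O(1+\log(1+\Delta_B))$ bits.

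The header determines $l_B$, $r_B$ and all the counts. Encode each inference in $B$, including the first, with the Shannon code for these counts. Label $j$ takes $\lceil\log_2(m_B/m_{Bj})\rceil$ bits.

The decoder reads the message while simulating the algorithm, and stops when the algorithm halts. So, given the blocks, the messages form a prefix code for $\pi$. Their expected length in nats is at least (4).

**Length of the headers.** Fix a model. It has at most $m$ headers, and monotonicity gives $\sum_B(r_B-l_B)\le k$. So the first items take $O(k+m)$ bits in total.

For the second items, fix an integer $i\ge0$ and consider the headers with $\Delta_B\ge2^i$. Each has $l_B>2^i$, and its $l_B$ is at distance at least $2^i$ from that of every earlier header. There are therefore at most $k/2^i$ of them. Thus

$$\sum_B\log_2(1+\Delta_B)\le\sum_{i\ge0}\#\{B:\Delta_B\ge2^i\}\le2k,$$

and the second items also take $O(k+m)$ bits.

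**Length of the labels.** Apart from $O(m)$ for rounding, the labels take $\sum_{B,j}m_{Bj}\ln(m_B/m_{Bj})$ nats. Fix a label $j$. If a block lies strictly between two blocks containing label $j$, all its evaluated keys have label $j$, and it contributes zero. So at most two blocks contribute.

Put $M=\min(m,e^s)$, so that $m_B\le M$. Writing $\ln^+=\max(\ln,0)$, each of the two blocks satisfies

$$m_{Bj}\ln\frac{m_B}{m_{Bj}}\le m_{Bj}\ln^+\frac M{b_j}+m_{Bj}\ln\frac{b_j}{m_{Bj}}\le m_{Bj}\ln^+\frac M{b_j}+\frac{b_j}e.$$

Also $\ln^+(M/b_j)=\min(\ln m,s)-\min(\ln b_j,s)$. Summing over labels and models, the entire message has length at most $G_s+O(W)$ nats. Together with (4), this proves (3). ∎

### A.2 Proof of Theorem 3.3

Fix a constant $a>1$ and assume $\ln n\ge a$. Put $s_0=\ln n$ and $s_{j+1}=h(s_j)$, and let $J$ be the last index with $s_J\ge a$. Since $h(s)\le ds$, we have $J\ge h^*(\ln n)-O_a(1)$. Since $h$ is unbounded, $h^*(\ln n)\to\infty$.

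Let $\theta=1/(s_J-s_{J+1})\le1/((1-d)a)$. Define the continuous function $\psi$ as follows. It equals $\theta u$ on $[0,s_J]$, rises linearly by one on each $[s_{j+1},s_j]$ with $j<J$, and is constant above $s_0$. Because $s-h(s)$ is non-decreasing, $\psi$ is concave and $\theta$-Lipschitz. Moreover, $\psi(\ln n)\ge J$.

We claim that $\psi(u)-\psi(h(u))\le1$ for all $u\ge0$.

- If $u\le s_J$, the difference is $\theta(u-h(u))\le1$.
- If $u=(1-\xi)s_{j+1}+\xi s_j$ with $j<J$ and $\xi\in[0,1]$, concavity gives $h(u)\ge(1-\xi)s_{j+2}+\xi s_{j+1}$. At this last point, $\psi$ equals $\psi(u)-1$.
- If $u\ge s_0$, then $\psi(h(u))\ge\psi(s_1)=\psi(u)-1$.

Consider a model of price $P$, and put $D=e^{h(\ln P)}$. By the claim and $m\le P$,

$$\psi(\ln m)-\psi(\ln b_j)\le1+\theta\ln^+(D/b_j).$$

Since $b\ln^+(D/b)\le D$, this model contributes at most $m+\theta kD\le(1+A\theta)P$ to the left side of (1). If $Q$ is the total cost, then also $W\le(1+A)Q$. Lemma 3.1 gives

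$$\big(1+A\theta+C(1+A)\theta\big)\,\mathbb EQ\ge n(J-C\theta).$$

Let $n\to\infty$ and then $a\to\infty$. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** The recursion has depth $O(\log\log n)$, and bucketing takes $O(n)$ time per level. Sorting the nonempty arrays shorter than $\tau$ takes $O(n)$ time in total. It remains to bound the merge sorts that follow failed calls.

Every array passed to $\mathcal M$ is a run of $\boldsymbol x$, and no run is passed twice. We may therefore assign independent random bits to each range of ranks in advance. Charge every run on which $\mathcal M$ would fail, whether or not it is visited. There are at most $n$ runs of length $b$. By the fact on fixed runs, each fails with probability $O(b^{-2}\log^{-\kappa}b)$, and a failure costs $O(b\log b)$. The expected total is

$$O\Big(n\sum_{b=2}^n\frac1{b\log^{\kappa-1}b}\Big).$$

This is $O(n\log\log n)$ for $\kappa=2$ and $O(n\log^{2-\kappa}n)$ for $\kappa<2$.

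**Part (b): the method.** For an array of length $m$, put

$$\Lambda(m)=\lceil\log_2m\rceil^{\kappa/2},\qquad \eta(m)=\frac{12}{m\Lambda(m)},\qquad \zeta=\frac1{2\Lambda(m)},\qquad J=\Big\lfloor\frac d2\log_2m\Big\rfloor.$$

Choose a constant $m_0$ such that $J\ge2$ and $12\cdot2^J<\min(\lfloor m^d\rfloor,m/2)$ for all $m\ge m_0$. On shorter arrays, $\mathcal M$ returns one bucket.

Otherwise, $\mathcal M$ radix sorts the integers $\lfloor m^6(y_i-y_{\min})/(y_{\max}-y_{\min})\rfloor$ in $O(m)$ time. If two coincide, it returns one bucket. If not, it now knows the sorted order.

The *ratio* of three consecutive keys $u<v<v'$ is $(v-u)/(v'-u)$. The array is *marked* if its three smallest keys and its three largest keys both have ratio at most $\eta(m)$. On a marked array, $\mathcal M$ returns one bucket.

On an unmarked array, $\mathcal M$ cuts the sorted keys into disjoint consecutive triples. For integers $j$ with $J/2\le j\le J$, we make the following definitions.

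- A triple has *level* $j$ if its ratio lies in $(\zeta2^{-j},\zeta2^{1-j}]$.
- A *$j$-window* is an aligned block of $4\cdot2^j$ triples that lies in a complete block of this kind for $j=J$. For each $j$, these windows cover at least half the keys.
- A $j$-window is *hit* if its first and last quarters each contain a triple of level $j$.
- A window is *selected* if it is hit and lies in no larger hit window.

Selected windows are disjoint. In each selected $j$-window, $\mathcal M$ forms one bucket, running from the first level-$j$ triple through the last. Its size $b$ satisfies $6\cdot2^j\le b\le12\cdot2^j$. All other keys become singleton buckets.

The level of a triple with ratio $r$ is determined by $\lceil r2^J/\zeta\rceil$, so it can be read from a table of size $O(2^J)$. One pass over the triples finds the hit windows, and one top-down pass finds the selected ones. The worst-case time is thus $O(m)$.

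This partition has the form required by Sato and Matsui. Take $\gamma=m$, and let the CDF model on each bucket be the fraction of keys in earlier buckets. Its values on all $m$ keys are read off the sorted order.

**Failure probability.** Here $f_{\mathcal I}$ is uniform on $\mathcal I$. Given the minimum and maximum, the other keys are independent and uniform between them. So two of the integers coincide with probability $O(m^{-4})$.

The ratios of disjoint triples at fixed ranks are independent and uniform on $(0,1)$. To see this, condition on all order statistics except the middle ones of the triples. Hence the array is marked with probability at most $\eta(m)^2$.

In all other cases, every bucket has at most $12\cdot2^J<\lfloor m^d\rfloor$ keys. The failure probability is therefore $O(m^{-2}\log^{-\kappa}m)$.

**Expected time.** Consider the first call, so that $m=n$. A given $j$-window is hit with probability

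$$\big(1-(1-\zeta2^{-j})^{2^j}\big)^2\ge(1-e^{-\zeta})^2\ge\zeta^2/4.$$

Condition on the set of level-$j$ triples, which determines this event. The other triples remain independent, and each has level $i$ with probability at most $2\zeta2^{-i}$. So, for $i>j$, the enclosing $i$-window is hit with probability at most $4\zeta^2$. Since $\kappa\ge1$, we have $4\zeta^2J=J/\Lambda(n)^2\le1/2$. Each window is therefore selected with probability at least $\zeta^2/8$.

Let $X$ be the number of keys in the buckets of selected windows. We define $X$ from the sorted order even if the first call fails. There are at least $J/2$ levels, and each such bucket fills at least half of its window. Thus

$$\mathbb EX\ge\frac J2\cdot\frac n2\cdot\frac{\zeta^2}8\cdot\frac12.$$

In such a bucket of size $b$, both end triples have ratio at most

$$2\zeta2^{-j}\le\frac{24\zeta}b=\frac{12}{b\,\Lambda(n)}\le\eta(b).$$

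So the bucket is marked. For large $n$, if the first call succeeds, the recursion passes this bucket to $\mathcal M$, receives it back whole, and merge sorts it at cost $\Omega(bJ)$. If the first call fails, the cost is $\Omega(n\log n)$. In both cases the total cost is $\Omega(XJ)$. Its expectation is $\Omega(nJ^2\zeta^2)=\Omega(n\log^{2-\kappa}n)$. ∎

### A.4 Proof of Lemma 3.5

Let $n$ be large, and fix $\varepsilon>0$ with $\lambda+2\varepsilon<\lambda^-$. A *class of depth $j$* consists of the non-pivot keys whose positions have a given residue modulo $q^j$. For $j\le L$, each class has size

$$N\ge n/(4q^L)\ge8t.$$

By induction on the rounds, every active group in round $j$ is a run of a class of depth $j$. Every finished group is a run of a class of depth at most $L$. The work outside the recursive calls is always $O(n\log n)$, so events of probability $n^{-\omega(1)}$ contribute only $o(n)$ to the expectations.

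**All long runs behave well.** For an array $\boldsymbol y$ of length at most $n$, let $g'(\boldsymbol y)$ and $c(\boldsymbol y)$ be the gain and the time per key of a call that is subject to the abort rule. Both are averaged over the random bits of $\mathcal M$. Then $0\le g'\le\ell$ and $0\le c\le\ell^2$.

On an i.i.d. array, Markov's inequality bounds the probability of an abort by $A/\ell^2$. Hence $\mathbb Ec\le A$ and $\mathbb Eg'\ge\mathbb Eg-A/\ell$. If the array has length at least $q^2/4$, this gives $\mathbb Eg'\ge\lambda+\varepsilon$.

Consider a run of length $b>t$ in a class of depth $j<L$, with parts $\boldsymbol y_1,\dots,\boldsymbol y_q$. Call it *good* if

$$\sum_i\frac{|\boldsymbol y_i|}b\,g'(\boldsymbol y_i)\ge\lambda\qquad\text{and}\qquad\sum_i\frac{|\boldsymbol y_i|}b\,c(\boldsymbol y_i)\le A+1.$$

This property depends only on $\boldsymbol x$.

Fix the class and the range of ranks. The positions of the run form a uniform $b$-subset of the class. Each of the $q$ subclasses holds a fraction between $1/(2q)$ and $2/q$ of the class. By Hoeffding's inequality, all part sizes lie in $[b/(4q),3b/q]$, except with probability at most $2qe^{-b/(8q^2)}\le2qe^{-q/8}$.

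Condition on such positions and on all keys outside the run. By the fact on fixed runs, the parts are independent i.i.d. arrays, each of length at least $q^2/4$. The squares of the weights $|\boldsymbol y_i|/b$ sum to at most $3/q$. So the run is not good with conditional probability at most

$$\exp\Big(-\frac{2\varepsilon^2q}{3\ell^2}\Big)+\exp\Big(-\frac{2q}{3\ell^4}\Big).$$

All these probabilities are $n^{-\omega(1)}$, and there are at most $Ln^2$ choices of class and rank range. With probability $1-n^{-\omega(1)}$, all such runs are therefore good.

**Inferences.** Fix an input on which all these runs are good, and take expectations over the random bits of $\mathcal M$. Let $a_j$ be the expected number of active keys after $j$ rounds. Let $\Phi_j$ be the expectation of $\sum b\,\varphi(b)$ over the active groups at that time.

Splitting a group into parts and removing small buckets cannot increase this sum. A call on $\boldsymbol y$ lowers it by $|\boldsymbol y|\,g'(\boldsymbol y)$ in expectation. Thus

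$$\Phi_{j+1}\le\Phi_j-\lambda a_j.$$

The expected number of inferences is therefore $\sum_{j<L}a_j\le n\varphi(n)/\lambda$. By the second condition of goodness, Step 3 takes $O(\sum_{j<L}a_j)=O(n\varphi(n))$ expected time.

Since $\Phi_j\le\ell a_j$, we also have $\Phi_{j+1}\le(1-\lambda/\ell)\Phi_j$. As $\varphi(t)\ge1$, it follows that

$$a_L\le\Phi_L\le n\ell e^{-\lambda\ell^2}=o(n/\log n).$$

So the binary searches for keys that remain active cost $o(n)$ in expectation.

**Finished groups.** Each round has at most $n/t$ active groups, so there are at most $Lqn/t$ calls. In one call, the number of stretches is at most one more than the number of large buckets. The number of finished groups is therefore at most

$$n/t+L(q+1)\,n/t=O(n/\log n).$$

Finding and locating their minima takes $O(n)$ comparisons.

For each class of depth at most $L$, with size $N$, divide $\mathcal I$ into $\lfloor N/(8t)\rfloor$ intervals of equal probability under $f_{\mathcal I}$. Each has probability between $8t/N$ and $16t/N$. By the Chernoff bound, every such interval contains more than $4t$ keys of its class, except with total probability at most $(L+1)ne^{-t}=n^{-\omega(1)}$.

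Outside this exceptional event, the range of a finished group contains none of its class's intervals entirely, because it holds at most $2t$ keys of that class. It therefore meets at most two of them, and its probability is at most $32t/N\le128\,tq^L/n$.

The pivots are independent of Step 3. So the expected number of pivots in this range is at most $128\,tq^L/w$. This is at most one, because $tq^L=e^{O(\ell^4)}$ and $w=2^{\ell^5}$. Each doubling search thus takes $O(1)$ expected comparisons.

**Remaining steps.** Sorting the pivots costs $O(z\log n)=o(n)$, and forming the pieces costs $O(n)$. Inequality (2) does not depend on this lemma. With Markov's inequality, it shows that a key lies in a piece larger than $\sqrt n$ with probability at most $3w/\sqrt n$. Merge sorting these pieces therefore costs $O(w\sqrt n\log n)=o(n)$ in expectation. ∎

### A.5 Proof of Lemma 4.1

A bucket is a union of consecutive bins with the same label. None of these bins, except possibly the first, contains a sample. So a bucket consists of the keys of one bin together with a run that contains no sampled key.

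Take $\mathcal I$ inside the support of $f$, and put $\rho=\sigma_2/\sigma_1$. Divide $\mathcal I$ into $\beta$ fixed cells of equal width. Each has probability at most $\rho/\beta$ under $f_{\mathcal I}$. By the Chernoff bound, every cell holds at most $2\rho m/\beta$ keys, except with probability $\beta e^{-\rho m/(3\beta)}=O(m^{-3})$. A bin is no wider than a cell, so it then holds at most $4\rho m/\beta$ keys.

Let $r=\lceil4(m/\alpha)\ln m\rceil$. A fixed run of length $r$ contains no sample with probability at most $(1-r/m)^\alpha\le m^{-4}$. There are at most $m$ such runs.

With probability $1-O(m^{-3})$, every bucket therefore has at most $4\rho m/\beta+r$ keys. For large $m$, this is at most $5m^{1/4}\ln m$. ∎
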